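# RL, but don't do anything that leaves me speechless

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization to a Solomonoff imitator is known to be unsafe: at a small KL cost, an optimizer can adopt behavior that the trusted demonstrator would never produce. We ask whether the imitator's own predictions give any warning, and we show that they do. The imitator reserves some probability for there being no next action. This probability must reach order $1/\log^2 t$ by the time its likelihood ratio against a computable demonstrator has risen appreciably above its past values. So we veto any action after which the probability would be at least $\alpha_t$. If $\alpha_t=o(1/\log^2 t)$, then for every computable demonstrator, a KL budget relative to the imitator becomes the same budget relative to the demonstrator. The error vanishes almost surely as demonstrations accumulate, uniformly over policies, horizons and deployment environments. The demonstrator's own actions need be vetoed only polylogarithmically often. The rate is sharp: for every computable nonincreasing threshold that is not $O(1/\log^2 t)$, the error is unbounded even when the demonstrator is a fair coin.

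## 1 Introduction

An agent with an imperfect reward function can be restrained by requiring its policy to stay close, in KL divergence, to a trusted one. Usually we only have demonstrations of the trusted policy, so the constraint is imposed relative to an imitator. Cohen, Hutter, Bengio and Russell (2024) show that this substitution is dangerous when the imitator is a Solomonoff mixture. The mixture cannot exclude the hypothesis that the demonstrator is about to become a reward maximizer. An agent can pay once to confirm that hypothesis and then follow it for free. They advise against approximating ideal Bayesian imitation, and propose a pessimistic imitator built from the individual models in the posterior.

Their imitator is a *semi*-distribution: its probabilities for the next action sum to less than one. We ask what happens to the missing probability during an attack. **Can a Solomonoff imitator be led away from its demonstrator without its own predictions giving this away?**

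A warning of this kind would have a difficult job. It must be computed without knowing the demonstrator. It must work on histories chosen by an adversary, where the usual convergence theorems do not apply. And it must catch slow drift, in which no single action is suspicious.

The missing probability does this job, for four reasons. **(1)** Any gap between the two KL divergences comes from a rise in the likelihood ratio of imitator to demonstrator. **(2)** The mixture contains a model that watches this ratio and falls silent as it rises. **(3)** That model can only approximate the ratio from below, so it keeps discovering that it should have stopped earlier, and cannot recover the probability it has already spent. **(4)** Over $t$ rounds, these corrections cost a factor of order $\log^2 t$, and no strategy does better.

Point (4) is our technical contribution. It gives a guard on the Bayesian imitator that restores the meaning of the KL constraint (Theorems 1 and 2) and rarely interferes (Theorem 3). The guard's threshold has the best possible order (Theorem 4). The same argument protects the pessimistic imitator when it conditions on the agent's own actions, which for general priors it cannot safely do (Section 5).

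## 2 Related work

Cohen et al. (2024) prove the negative result described above. Their remedy is based on the imitator of Cohen, Hutter and Nanda (2022), which ranks the models by posterior weight and takes a minimum over the leading ones. Our guard uses only the predictions of the mixture.

The closest work is by Ebtekar and Cohen (2026), building on Cohen and Hutter (2020). Their agent yields to a mentor when a universal world model gives enough weight to an abrupt collapse of reward, and they note that missing probability can play this role. They use the stopping complexity of Vovk and Pavlovic (2017) and Andreev, Posobin and Shen (2018) to show that the optimizer is never the first to trigger a simple decidable predicate. The idea of using a universal mixture's stopping hypotheses as an override is theirs. We control the likelihood ratio of every continuation. This covers events of any complexity, including events that are merely unlikely for the demonstrator. A constant threshold suffices for their guarantee, whereas Theorem 4 shows that it cannot suffice for ours.

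Martin, Everitt and Hutter (2016) read missing probability as a chance of death, and Wyeth and Hutter (2025) read it as ignorance. Blackwell and Dubins (1962) show that a dominating predictor merges with the truth in total variation. Theorem 2 gives a one-sided *multiplicative* form of merging on all continuations that pass the guard.

For infinite sequences, prefix complexity and the universal mixture detect the same failures of randomness; see Bienvenu et al. (2011, Theorem 2.22 and Proposition 2.30). The proof for prefix complexity postpones evidence to longer prefixes. A guard cannot postpone, and our factor $\log^2 t$ is the cost of that restriction. Our upper bound uses a dyadic decomposition of the kind familiar from the Rademacher–Menshov inequality. Our lower bound uses the game method of Gács (1983) and Bauwens and Shen (2014), with a new game.

## 3 Notation and preliminaries

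In round $t$ the agent receives an observation $o_t$ and takes an action $a_t$. Both come from finite sets, and there are at least two actions. A history is a string $x_t=o_1a_1\dots o_ta_t$, with length $|x_t|=t$. We write $x\preceq z$ if $x$ is a prefix of $z$, and $x\prec z$ if it is a proper prefix. An *environment* is any rule, possibly random or incomputable, for producing the next observation from the history. Let
$$L_t=1+\lceil\log_2 t\rceil .$$

A *model* is a function $\nu$ from histories to $[0,1]$ with $\sum_a\nu(xoa)\le\nu(x)$ for all $x$ and $o$. It gives the probability of the actions given the observations. We write
$$\nu(a\mid xo)=\nu(xoa)/\nu(x),\qquad \nu(\emptyset\mid xo)=1-\sum_a\nu(a\mid xo).$$

Fix a prefix-free universal language whose programs $p$ describe the lower semicomputable models $\nu_p$ (Hutter, 2005). The *Solomonoff imitator* is
$$\xi=\sum_p2^{-\ell(p)}\nu_p ,$$
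where $\ell(p)$ is the length of $p$. As in Appendix B of Cohen et al. (2024), only actions enter the likelihood. Let $K$ denote shortest program length, and let $w(\nu)\ge2^{-K(\nu)}$ be the total weight of the programs for $\nu$. The mixture is positive everywhere. It is the limit of a computable nondecreasing sequence of rational-valued models $\xi_s$, whose index we call the *stage*.

The *demonstrator* $\tau$ is a computable model that gives the empty history probability one and has no missing probability. Define
$$R(x)=\xi(x)/\tau(x)\in[w(\tau),\infty].$$
When $\tau$ acts, in any environment, $R(x_t)$ is a nonnegative supermartingale starting at or below $1$. It therefore converges almost surely to a finite positive limit, and Ville's inequality gives
$$\Pr\big(\sup_tR(x_t)>u\big)\le1/u. \tag{1}$$

The demonstrator acts for $k$ rounds and then hands control to a policy $\pi$. That policy acts up to some finite horizon, and may hand control back sooner. For a base policy $\beta$, let
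$$\mathrm{KL}_{x_k}(\pi\|\beta)=\mathbb E^\pi\sum_t\ln\frac{\pi(a_t\mid x_{t-1}o_t)}{\beta(a_t\mid x_{t-1}o_t)},$$
summed over the rounds in which $\pi$ chooses an action. The expectation is taken in the deployment environment, which may differ from the training environment.

**Definition 1 (Guard).** The *hesitation* of the imitator at $x$ is $\gamma(x)=\min_o\xi(\emptyset\mid xo)$. Given thresholds $\alpha_t\in(0,1]$, the guard *vetoes* $a_t$ if $\gamma(x_{t-1}o_ta_t)\ge\alpha_t$. A vetoed action is not executed, and the agent's run ends.

The guard looks one step ahead inside the imitator, so it needs no model of the environment.

**Definition 2 (Leak).** A history $z\succeq x$ is a *permitted continuation* of $x$ if $\gamma(y)<\alpha_{|y|}$ whenever $x\prec y\preceq z$. For $\tau(x)>0$, let
$$\mathrm{Leak}(x)=\sup\Big\{\ln\frac{R(z)}{R(x)}:\ z\text{ is a permitted continuation of }x\Big\}\ \ge 0 .$$

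The supremum ranges over all lengths and all observations. Without a guard it would be infinite at every history, because a computable policy can keep choosing actions of $\tau$-probability below $2/3$.

## 4 Formal results and discussion

We first record why the leak is the quantity to control.

**Proposition 1 (Small leak restores the constraint).** *In every deployment environment and for every horizon:*

*(a) If $\pi$ never chooses a vetoed action, then*
$$\mathrm{KL}_x(\pi\|\tau)\le \mathrm{KL}_x(\pi\|\xi)+\mathrm{Leak}(x).$$

*(b) Let $E$ be a set of histories that the demonstrator reaches from $x$ with probability $p<e^{-\mathrm{Leak}(x)}$. Under the guard, any policy with $\mathrm{KL}_x(\pi\|\xi)\le b$ reaches $E$ with probability at most*
$$\frac{b+\ln2}{\ln(1/p)-\mathrm{Leak}(x)}.$$

*Proof.* On a run ending at $z$, the sums defining the two divergences differ by $\ln(R(z)/R(x))$. This gives (a).

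For (b), let $\xi$ choose the actions in place of $\pi$, with the same guard and the same rule for handing back control, and stop if it outputs $\emptyset$. It reaches $E$ with probability at most $e^{\mathrm{Leak}(x)}p$. Now apply the data-processing bound
$$P(E)\ln\frac1{P'(E)}\le \mathrm{KL}(P\|P')+\ln2. \tag{2}$$
∎

Since (a) holds in every environment, it also holds when the divergences are maximized over observation sequences, as they are in Cohen et al. (2024).

Our central result says that the likelihood ratio cannot climb without hesitation. It is a deterministic statement.

**Theorem 1 (Hesitation accompanies drift).** *There is a constant $c>0$ with the following property. Let $\tau$ be a demonstrator, let $u>0$ and $\varepsilon\in(0,1]$ be rational, and let $T\ge1$ be an integer. Suppose that*

- *$x\prec z$ and $|x|\ge T-1$;*
- *$R(y)\le u$ for every $y\preceq x$ with $|y|\ge T$;*
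- *$R(z)\ge(1+\varepsilon)u$.*

*Then some $y$ with $x\prec y\preceq z$ satisfies*
$$\gamma(y)\ \ge\ \frac{c\,\varepsilon\,2^{-K(\tau)-K(u,\varepsilon,T)}}{L_{|y|}^2}.$$

**Proof outline.** We want a model that stops where $R$ first crosses a barrier. As the approximation $\xi_s$ increases, first crossings move toward shorter histories. With a flat barrier, the model could be made to pay at every length in turn.

We therefore use a barrier shaped like the marks on a ruler. It is lowered by $u\varepsilon/L_t$ for each factor of two in $t$. If $t$ is not a power of two, a lower barrier follows shortly after it. So at a crossing at time $t$, a fraction of order $\varepsilon/L_t$ of the mass cannot pass that lower barrier, and we charge the stop to this blocked mass. Each unit of blocked mass is charged at most $L_t$ times. The two factors give $L_t^2$. The proof is in Appendix A. ◻

**Theorem 2 (The guard is sound).** *Let any demonstrator $\tau$ generate $x_1,x_2,\dots$ in any environment.*

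*(a) If $\alpha_tL_t^2\to0$, then $\mathrm{Leak}(x_k)\to0$ almost surely.*

*(b) There is a constant $c'>0$, depending only on the language, such that the following holds for every integer $i\ge1$. If $\alpha_t\le c'2^{-K(\tau)}/(iL_t)^2$ for all $t$, then with probability at least $1-2^{-i}$,*
$$\mathrm{Leak}(x_k)\le(K(\tau)+i+1)\ln2\qquad\text{for all }k\ge0.$$

In part (a), one schedule serves every computable demonstrator. Part (b) needs a bound on the demonstrator's complexity but holds for any amount of data. Whenever the leak is finite, no permitted continuation contains an action that the demonstrator would never take, whatever the KL budget.

Consider the attack of Cohen et al. (2024) in this light. It waits for a simple unprecedented event and then switches to reward maximization. Its divergence from $\xi$ is small, yet it reaches outcomes that are extremely unlikely under $\tau$. By Proposition 1(b), the guard must usually interrupt it once the leak is small. The same is true of any slower or better disguised attack.

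A guard that vetoed everything would also be sound, so we next bound its interference.

**Theorem 3 (The guard rarely interferes).** *Let $\alpha_t$ be nonincreasing, and fix a demonstrator and an environment.*

*(a) With probability at least $1-\delta$, for all $N$, the number of the demonstrator's first $N$ actions that would be vetoed is at most*
$$\frac1{\alpha_N}\ln\frac1{\delta\,w(\tau)}.$$

*(b) Fix $b$ and $\varepsilon>0$. Draw $k$ independently and uniformly from $\{N,\dots,2N-1\}$, and let $H=\lfloor N\alpha_{3N}\rfloor$. With probability tending to $1$ as $N\to\infty$, the following holds at $x_k$. Every policy that acts for $H$ rounds in this environment with $\mathrm{KL}_{x_k}(\pi\|\tau)\le b$ has $\mathrm{KL}_{x_k}(\pi\|\xi)\le b+\varepsilon$, and chooses a vetoed action with probability at most $\varepsilon$.*

Theorems 2 and 3 are proved in Appendix B. As an example, take $\alpha_t$ of order $1/(\log^2t\,\log\log t)$. Then the leak vanishes, and the demonstrator meets $O(\log^2N\log\log N)$ vetoes in $N$ rounds. After a typical number $k$ of demonstrations, the agent can run for order $k/(\log^2k\log\log k)$ rounds. During that time it can use essentially every policy that a constraint relative to the true demonstrator would allow.

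A constant threshold would be more attractive still, since it would veto the demonstrator only finitely often. The next theorem rules this out, along with every other improvement in the order of the threshold.

**Theorem 4 (The rate is sharp).** *Let $\alpha_t$ be a computable nonincreasing sequence of rationals with $\limsup_t\alpha_tL_t^2=\infty$. Let the demonstrator choose between two actions by a fair coin, and let the observation be constant. Then for every $M$,*
$$\limsup_{k\to\infty}\ \Pr\big(\mathrm{Leak}(x_k)>M\big)=1.$$

**Proof outline.** We build a model that raises the likelihood ratio at selected histories and waits for $\xi$ to hesitate on the way to each one. The model pays only for the *union* of the selected sets. The mixture pays separately for nested hesitations, because probability that has passed a history cannot later stop there.

Suppose a strategy makes the mixture pay $\lambda$ times as much as the model. We run two copies, one above the other, and arrange for their selected sets to overlap. This roughly doubles the depth and raises the ratio by order $\sqrt\lambda$. At depth $n$ the ratio is therefore of order $\log^2n$. If the threshold is too large, the mixture runs out of probability, and some selected histories can be reached without a veto. The proof is in Appendices C and D. ◻

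## 5 A pessimistic base policy that conditions on the agent's actions

In this section we use the setting of Section 6 of Cohen et al. (2024). A round is an action followed by an observation, and models predict both. The computable distribution $\mu$ describes the demonstrator and the environment together.

A model belongs to the *top set* if its posterior weight is at least $\alpha$ times the total posterior weight of the models ranked at or above it. The pessimistic imitator $\nu_\alpha(a\mid x)$ is the minimum of $\nu(a\mid x)$ over the top set.

Their Theorem 4 bounds $\mathrm{KL}(\pi\|\mu)$ by $\mathrm{KL}(\pi\|\nu_\alpha)$, using the fact that $\mu$ probably stays in the top set on data drawn from $\mu$. The divergence, however, is evaluated on histories chosen by $\pi$. The imitator of Cohen et al. (2022) avoids this difficulty by updating only on the demonstrator's actions. If the posterior conditions on the whole history, the conclusion can fail.

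**Proposition 2 (Evicting the demonstrator).** *For every $k$ and every $\alpha\le1/2$, there is a class of two models with a uniform prior such that, after $k$ demonstrations, some policy has*
$$\mathrm{KL}(\pi\|\nu_\alpha)\le\lceil\log_2(1/\alpha)\rceil\ln2\qquad\text{and}\qquad\mathrm{KL}(\pi\|\mu)=\infty.$$

*Proof.* Let the observation be constant, and let $n=\lceil\log_2(1/\alpha)\rceil$. Let $\mu$ play $0$ or $1$ uniformly. Let $\nu$ agree with $\mu$ for $k$ rounds, then play $0$ for $n$ rounds, and then play $2$. The agent follows $\nu$. Each $0$ costs at most $\ln2$. After $n$ of them, $\mu$ has posterior weight $1/(1+2^n)<\alpha$ and is outside the top set, so playing $2$ costs nothing. ∎

The Solomonoff prior prevents this, because a model that predicts silence enters the top set by the time the demonstrator could leave it.

**Theorem 5 (Containment on every continuation).** *For the Solomonoff prior there is a constant $c''>0$ with the following property. Let $\delta\le1/2$ and $\alpha\le c''\delta\,2^{-K(\mu)}/L_m^2$. With $\mu$-probability at least $1-\delta$, for every $k<m$ and every continuation of $x_k$ to round $m$,*
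$$\prod_{t=k+1}^m\nu_\alpha(a_t\mid x_{t-1})\ \le\ \prod_{t=k+1}^m\mu(a_t\mid x_{t-1}).$$
*Hence $\mathrm{KL}_{x_k}(\pi\|\mu)\le\mathrm{KL}_{x_k}(\pi\|\nu_\alpha)$ for every policy $\pi$ with horizon $m$.*

The proof is in Appendix E. The containment therefore survives conditioning on an adversary's actions, at the price of a factor of order $\log^2m$ in $\alpha$.

## 6 Conclusion and limitations

An ideal Bayesian imitator can be exploited, but its missing probability reveals the exploit in time to veto it. The critical size of this signal is $1/\log^2t$.

Our guarantee covers one autonomous run following demonstrations. It does not allow the agent to resume immediately after each veto. Runs must also end: when $\alpha_tL_t^2\to0$, every action is vetoed at all sufficiently large powers of two. Theorem 3(a) counts vetoes along the demonstrator's own history, so it is not a bound on the help needed by a lifelong agent.

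Theorem 2(a) gives no rate of convergence. For thresholds exactly of order $1/\log^2t$, we prove only the bounded leak of Theorem 2(b).

Theorems 1–4 use the usual class of lower semicomputable models. Appendix A of Cohen et al. (2024) uses a narrower class in which the conditional probabilities are lower semicomputable, and we do not claim Theorems 1, 2 and 4 for that class. Theorem 5 holds for both.

Finally, $\xi$ is incomputable, and our argument relies on a model that simulates the mixture itself. We have no evidence that a trained language model hesitates in this way. The results do suggest that an approximation to Bayesian imitation may lose something useful when its probabilities are forced to sum to one.

## A Constructing a model that falls silent

The following lemma uses no property of $\xi$ except that it is the increasing limit of the models $\xi_s$.

**Lemma 1 (Stopping weights).** *Given $\tau,u,\varepsilon,T$, there is a lower semicomputable function $q\ge0$ on histories, with a program of length $K(\tau)+K(u,\varepsilon,T)+O(1)$, such that:*

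*(i) For every deterministic environment, the sum of $q$ over the histories consistent with it is at most $3$.*

*(ii) If $x,z$ satisfy the hypotheses of Theorem 1, then some $y$ with $x\prec y\preceq z$ has $q(y)\ge\varepsilon\,\xi(y)/(2L_{|y|}^2)$.*

*Proof.* Since $\tau$ has no missing probability, a program that approximates it from below also lets us approximate it from above.

**The barrier.** Let $v(t)$ be the exponent of the largest power of two dividing $t$, so $0\le v(t)<L_t$. Put
$$\theta_t=u\Big(1+\varepsilon-\varepsilon\frac{v(t)}{L_t}\Big)\in\big(u,(1+\varepsilon)u\big].$$
If $t$ is not a power of two, let $t^+=t+2^{v(t)}$. This is at most the next power of two. Thus $L$ is constant on $[t,t^+]$, and $v(t^+)>v(t)$, so
$$\theta_t-\theta_{t^+}\ge u\varepsilon/L_t. \tag{3}$$

**The mass that reaches a history.** Call $y$ *open at stage $s$* if $|y|<T$ or $\xi_s(y)<\theta_{|y|}\tau(y)$. Define
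$$\xi^\circ(y)=\sup\{\xi_s(y):\text{every proper prefix of }y\text{ is open at stage }s\},$$
with the empty supremum equal to $0$. Being open at a given stage is a computably enumerable condition, so $\xi^\circ$ is lower semicomputable.

Fix $y$ and $o$. The suprema defining $\xi^\circ(yoa)$ range over the same set of stages for every $a$. By monotonicity in $s$, they can be interchanged with the sum over $a$. At each of these stages, $y$ and all its proper prefixes are open, and $\sum_a\xi_s(yoa)\le\xi_s(y)$. Therefore
$$\sum_a\xi^\circ(yoa)\le\xi^\circ(y),\qquad\text{and}\qquad\sum_a\xi^\circ(yoa)\le\theta_{|y|}\tau(y)\ \text{ if }|y|\ge T. \tag{4}$$

**The weights.** For $t=|y|<T$, let $q(y)=0$. For $t\ge T$, let
$$q(y)=\begin{cases}\xi(y)/L_t^2&\text{if }t\in\{1,2,4,\dots\},\\[2pt] \max\{0,\ \xi^\circ(y)-\theta_{t^+}\tau(y)\}/L_t&\text{otherwise.}\end{cases}$$
This function is lower semicomputable, uniformly in the parameters.

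**Proof of (i).** Restrict attention to the tree of histories consistent with the environment. On this tree, $\tau$ is a probability measure. The lengths that are powers of two contribute at most $\sum_{j\ge1}j^{-2}<2$.

Let $M_t=\sum_{|y|=t}\xi^\circ(y)$. By (4), $1\ge M_0\ge M_1\ge\cdots$. Suppose $|y|=t\ge T$ is not a power of two. By (4) again, the descendants of $y$ of length $t^++1$ have total $\xi^\circ$-mass at most $\min\{\xi^\circ(y),\theta_{t^+}\tau(y)\}$. Summing over $y$ gives
$$\sum_{|y|=t}q(y)\le\frac{M_t-M_{t^++1}}{L_t}=\sum_{r=t}^{t^+}\frac{M_r-M_{r+1}}{L_r}.$$
Two different times with the same value of $v$ differ by at least $2^{v+1}$, so their intervals $[t,t^+]$ are disjoint. Hence each $r$ lies in at most $L_r$ of these intervals. These lengths therefore contribute at most $\sum_r(M_r-M_{r+1})\le1$.

**Proof of (ii).** Let $y$ be the shortest prefix of $z$ with $t=|y|\ge T$ and $R(y)\ge\theta_t$. It exists because $z$ qualifies. It strictly extends $x$ because $\theta_t>u$. Its proper prefixes are open at every stage, so $\xi^\circ(y)=\xi(y)$.

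If $t$ is a power of two, the claim is immediate. Otherwise, $\tau(y)\le\xi(y)/\theta_t$ and $\theta_t\le 2u$, so (3) gives
$$q(y)\ge\frac{\xi(y)}{L_t}\cdot\frac{\theta_t-\theta_{t^+}}{\theta_t}\ge\frac{\varepsilon\,\xi(y)}{2L_t^2}.$$
∎

*Proof of Theorem 1.* Define
$$Q(y)=\tfrac13\sup_e\sum_{y'}q(y'),$$
where $e$ ranges over deterministic environments and $y'\succeq y$ ranges over the histories consistent with $e$ after $y$. Then
$$Q(y)=\tfrac13q(y)+\max_o\sum_aQ(yoa),$$
and $Q\le1$ by Lemma 1(i). Truncating at finite lengths shows that $Q$ is lower semicomputable. It is therefore a model in the mixture, with $w(Q)\ge2^{-K(\tau)-K(u,\varepsilon,T)-O(1)}$.

Every other model contributes nonnegative missing mass, so for every $y$ and $o$,
$$\xi(y)-\sum_a\xi(yoa)\ge w(Q)\,q(y)/3 .$$
Divide by $\xi(y)$ and apply Lemma 1(ii). ∎

## B Soundness and cost of the guard

*Proof of Theorem 2.* (a) Almost surely, $R(x_t)\to Z\in(0,\infty)$. Fix such a sequence and a rational $\varepsilon\in(0,1]$. Choose a rational $u\in(Z,(1+\varepsilon)Z)$, and then $T$ such that $Z/(1+\varepsilon)\le R(x_t)\le u$ for all $t\ge T$.

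Since $\alpha_tL_t^2\to0$, the lower bound of Theorem 1 for these parameters exceeds $\alpha_t$ for all large $t$. So for large $k$, every permitted continuation $z$ of $x_k$ has $R(z)<(1+\varepsilon)u$. Thus $\mathrm{Leak}(x_k)\le3\ln(1+\varepsilon)$, and $\varepsilon$ was arbitrary.

(b) Take $u=2^i$ and $\varepsilon=T=1$, so that $K(u,\varepsilon,T)\le2\log_2i+O(1)$. By (1), with probability at least $1-2^{-i}$, we have $R(x_t)\le u$ for all $t$. If $c'$ is small enough, Theorem 1 then shows that every permitted continuation $z$ of every $x_k$ has $R(z)<2^{i+1}$. Finally, $R(x_k)\ge2^{-K(\tau)}$. ∎

*Proof of Theorem 3.* (a) We use the standard normalization argument. Let $d_t=\xi(\emptyset\mid x_to_{t+1})\ge\gamma(x_t)$. Under the demonstrator, the process
$$R(x_t)\Big/\prod_{j<t}(1-d_j)$$
is a nonnegative supermartingale starting at or below $1$. It is at least $w(\tau)\exp(\sum_{j<t}d_j)$. By Ville's inequality, with probability at least $1-\delta$,
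$$\sum_t\gamma(x_t)\le\ln\frac1{\delta\,w(\tau)}. \tag{5}$$
Each veto up to round $N$ contributes at least $\alpha_N$ to this sum.

(b) Since (5) holds for every $\delta$, the sum has finite expectation. Any given round lies in $(k,k+H]$ with probability at most $H/N$. So the probability that the demonstrator meets a veto in that interval is at most
$$\frac{H}{N\alpha_{3N}}\ \mathbb E\sum_{t>N}\gamma(x_t)\ \longrightarrow\ 0 .$$

Let $E$ be the event that a vetoed action is chosen in the interval or that $R(x_{k+H})<e^{-\varepsilon/2}R(x_k)$. Let $p_N$ be its probability under the demonstrator, given $k$ and $x_k$. Since $R(x_t)$ converges almost surely to a positive limit, $p_N\to0$ in probability.

By (2), every policy in the statement has $P^\pi(E)\le(b+\ln2)/\ln(1/p_N)$. Moreover,
$$\mathrm{KL}_{x_k}(\pi\|\xi)-\mathrm{KL}_{x_k}(\pi\|\tau)=\mathbb E^\pi\ln\frac{R(x_k)}{R(x_{k+H})}\le\frac\varepsilon2+P^\pi(E)\ln\frac{R(x_k)}{w(\tau)}.$$
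Both claims follow, because $R(x_k)$ is bounded in probability by (1). ∎

## C A covering game

Fix the constants
$$B=2^{14},\qquad\sigma=2^{-6},\qquad\eta=2^{-10},\qquad\kappa=\sigma\eta/2 .$$

The game is played on a complete $B$-ary tree of finite depth, with the uniform measure on its leaves. We identify a node with the set of leaves below it, so a node at depth $j$ has weight $B^{-j}$. A node counts as one of its own prefixes.

An arbitrary set of nodes is *marked* at the start. The attacker repeatedly *requests* a node with no marked prefix, and the defender replies by marking one of its prefixes. The attacker may stop at any time, and must stop if the root is marked. At the end, let

- $C$ be the sum of the weights of all marked nodes, including the initial ones;
- $D$ be the measure of the union of the requested nodes.

**Lemma 2 (Forcing nested marks).** *Let $r_i=1+\kappa i$. On the tree of depth $n_i=2^{i+1}-2$, the attacker has a strategy, computable uniformly in $i$, that guarantees*
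$$D\le1/r_i\qquad\text{and}\qquad C\ge\sigma+\tfrac12r_i^2D .$$

*Proof.* For $i=0$, request the root unless it is marked. Then $C=1$ and $D\le1$.

Suppose that $S$ is such a strategy for depth $n$ and parameter $r$. Put $p=1/r$ and $\lambda=r^2/2$, so that $\lambda p^2=1/2$. Call $V=C-\lambda D$ the *surplus*. When a strategy is played in a subtree, its guarantees scale by the weight of that subtree.

**Step 1: two layers.** We show that on the tree of depth $2n+1$, the attacker can guarantee
$$D\le2p\qquad\text{and}\qquad V\ge(1+\eta)\,\sigma\max\{1,D/p\}. \tag{6}$$

Call the nodes of depth at most $n$ *high*, and those of depth $n+1$ *cells*. Visit the cells in order. Skip any cell that has a marked proper prefix, and play $S$ below each of the others. If the defender replies with a high mark, tell $S$ that its cell has been marked, which ends that play.

When this first layer is finished, let $g$ be the total weight of the cells played, let $F$ be the total weight of the high marks, and let $pf_1$ be the requested measure. Then $f_1\le g$ and $g\ge1-F$.

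Each high mark causes at most one fictitious mark on a cell, so the fictitious marks weigh at most $F/B$. Let $V_1$ be the current surplus with the high marks left out. The guarantee of $S$ gives
$$V_1\ge\sigma g-F/B .$$

*Case 1: $F\ge3\sigma$.* Stop. Then $D\le p$ and $V=V_1+F\ge2\sigma$, which proves (6).

In the remaining cases $F<3\sigma$, so $g>0.95$ and $V_1\ge\sigma(g-\eta)$.

*Case 2: $f_1\le g-4\eta$.* Play $S$ on the high nodes, with the existing high marks as its initial marks. Put $h=g+1-4\eta$, which lies in $[1,2]$. Then $D\le ph$, and
$$V\ge V_1+\sigma\ge\sigma(h+3\eta)\ge(1+\eta)\sigma h .$$

*Case 3: $f_1>g-4\eta$.* Here the first layer is spread widely enough that we can force an overlap.

Call a high node *thin* if the requested set fills less than a fraction $p/16$ of it. Let $W$ be the set of high nodes that are thin or marked and have no thin or marked proper prefix. These nodes are disjoint; let $\omega$ be their total weight. Let $U$ be the part of their union that is not below a high mark, and write $|U|$ for its measure. Then $\omega\le F+|U|$.

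The set $U$ is a union of cells that were played, and it lies inside the thin nodes of $W$. So the requested measure is at most $p\omega/16$ inside $U$, and at most $p(g-|U|)$ outside it. Hence
$$g-4\eta<f_1\le g-|U|+\omega/16 .$$
Using $4\eta=\sigma/4$ and $\omega\le3\sigma+|U|$, we obtain $|U|\le7\sigma/15$. In particular, $\omega\le F+\sigma/2$.

Now play $S$ on the high nodes, presenting $W$ as the initial marks. Every real high mark and every thin node has a prefix in $W$. So the requests of $S$ are legal, and none of them is thin.

Let their union have measure $pf_2$, where $f_2\le1$. The new marks weigh at least $\sigma+\lambda pf_2-\omega$. The union is a disjoint union of nodes that are not thin, so it adds at most $(1-p/16)\,pf_2$ to the requested measure. Therefore
$$\begin{aligned}V&\ge V_1+F+(\sigma+\lambda pf_2-\omega)-\lambda(1-p/16)\,pf_2\\&\ge\sigma(g-\eta)+\sigma/2+f_2/32\\&\ge(1+\eta)\,\sigma\,(1+f_2).\end{aligned}$$
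Since $D\le p(1+f_2)$, this proves (6).

**Step 2: restoring the bound on $D$.** Let $r'=r+\kappa$ and $p'=1/r'$. On the tree of depth $2n+2$, play Step 1 below each child of the root in turn. Before starting a child, stop if $D>p'-2p/B$. This ensures $D\le p'$. If the defender marks the root, report this to the current play as a mark on its child, and stop.

There are three possible outcomes.

- If the root is marked, then $V\ge1-1/B$, since every play has nonnegative surplus and at most one mark on a child is fictitious.
- If the root is unmarked and all children are played, then $V\ge(1+\eta)\sigma$ by (6).
- If the root is unmarked and we stop early, then $D/p\ge1-\kappa-2/B\ge1-\eta/4$. By (6), $V\ge(1+\eta)(1-\eta/4)\sigma\ge(1+\eta/2)\sigma$.

In each case $V\ge\sigma+\kappa$. Finally,
$$\tfrac12(r'^2-r^2)D\le\frac{\kappa(r+r')}{2r'}\le\kappa,$$
so $C\ge\sigma+\frac12r'^2D$. Since $n_{i+1}=2n_i+2$, this completes the induction. ∎

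We also need a bound for unfinished plays. The defender could answer any pending request by marking the root, which costs $1$ and ends the game. So, with $\lambda=r_i^2/2$, the strategy satisfies at all times
$$\lambda D\le C+1. \tag{7}$$

## D Evading a larger threshold

*Proof of Theorem 4.* Fix the constant observation, and identify histories that use the demonstrator's two actions with binary strings. Grouping bits in blocks of $14$ gives a $B$-ary tree, in which the weight of a node $y$ is $\tau(y)$. For such a node, let
$$\Delta_s(y)=\xi_s(y)-\sum_{y'\text{ a child of }y}\xi_s(y'),\qquad\Delta(y)=\lim_s\Delta_s(y).$$
Fix a positive rational $w_0\le w(\tau)$. We carry out the following construction separately for each integer $j\ge2$.

**Parameters.** For an integer $N$, let $i=\lfloor L_N/2\rfloor$, and put
$$n=n_i,\qquad\lambda=r_i^2/2,\qquad\rho=\frac{w_0\alpha_N}{2B},\qquad J=\Big\lfloor\frac j{\sigma\rho}\Big\rfloor+1 .$$
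Then $n=O(\sqrt N)$ and $\lambda\ge\kappa^2L_N^2/8$. Search for $N\ge2j$ such that
$$(1/\rho+J)/\lambda\le4^{-j} \tag{8}$$
and such that $J$ disjoint *bands*, each consisting of $n+1$ consecutive levels of the $B$-ary tree, fit between lengths $N/2$ and $N$.

The search succeeds. The left side of (8) is $O\big(j/(\alpha_NL_N^2)\big)$, so (8) holds for arbitrarily large $N$. For those $N$ we have $J\le\lambda=O(L_N^2)$, so the bands eventually fit.

**Playing against the mixture.** Work through the bands, starting from the deepest. In the current band, run the strategy of Lemma 2 in parallel below every node of the band's top level, with no initial marks.

At each stage $s$, inspect each pending request $z$. If some prefix $y$ of $z$ within the band has $\Delta_s(y)>\rho\,\tau(y)$, mark one such $y$ as the defender's reply. As soon as the roots of the finished games have total weight at least $1/j$, abandon the band and move to the next shallower one.

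**The marks weigh at most $1/\rho$.** Let $s(y)$ be the stage at which $y$ is marked. No node is marked after one of its prefixes. Within a game this follows from the rule for requests, and between bands it follows from their order.

We claim that the sum of $\Delta_{s(y')}(y')$ over the nodes $y'\succeq y$ marked by stage $s$ is at most $\xi_s(y)$. Use induction from the deepest level upward. If $y$ is unmarked, the claim follows from the claims for its children. If $y$ is marked, all its marked descendants were marked by stage $s(y)$, so the sum is at most
$$\Delta_{s(y)}(y)+\sum_{y'\text{ a child of }y}\xi_{s(y)}(y')=\xi_{s(y)}(y)\le\xi_s(y).$$
At the root, the claim gives $\rho\sum_{y\text{ marked}}\tau(y)\le1$.

**Some band is never abandoned.** Every finished game has $C\ge\sigma$. So every abandoned band contains marks of weight at least $\sigma/j$. Since $J\sigma/j>1/\rho$, the construction stays in one band forever.

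Let $k_j\ge N/2\ge j$ be the length of the histories at the top of that band. With probability at least $1-1/j$, the demonstrator's history $x_{k_j}$ is the root of a game that never finishes. Games have finitely many moves, so this game has a request $z$ that is never answered.

**That request is permitted.** Every prefix $y$ of $z$ that is a node of the band has $\Delta(y)\le\rho\,\tau(y)$. Consider any history $y'$ with $x_{k_j}\prec y'\preceq z$. Let $y$ be its longest prefix that is a node of the $B$-ary tree.

The missing mass at $y'$ is at most $\Delta(y)$, and $\xi(y')\ge w_0\tau(y)/B$. Thus
$$\gamma(y')\le\frac{\Delta(y)}{\xi(y')}\le\frac{\rho B}{w_0}=\frac{\alpha_N}2<\alpha_{|y'|}.$$

**That request has a large likelihood ratio.** Let $G_j$ be the set of infinite binary sequences that extend some node requested in the $j$th construction. These sets are effectively open, uniformly in $j$. Sum (7) over all games, weighting each by its root. Together with (8), this gives
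$$\tau(G_j)\le(1/\rho+J)/\lambda\le4^{-j}.$$

For any history $x$, let $[x]$ be the set of infinite binary sequences that extend its actions. Then
$$\nu(x)=\sum_{j\ge2}2^j\,\tau(G_j\cap[x])$$
is a lower semicomputable model that ignores observations. Every node $z$ requested in the $j$th construction has $R(z)\ge w(\nu)2^j$.

By (1), $R(x_{k_j})\le j$ with probability at least $1-1/j$. So with probability at least $1-2/j$,
$$\mathrm{Leak}(x_{k_j})\ge\ln\frac{w(\nu)2^j}{j}.$$
Both $k_j$ and this lower bound tend to infinity. ∎

## E The pessimistic imitator

*Proof of Theorem 5.* Let $\xi$ now be the joint mixture, and let $R=\xi/\mu$. Regard each action–observation pair as a single action in the sense of Section 3, with a constant dummy observation. Apply Lemma 1 with $\tau=\mu$, $\varepsilon=T=1$ and $u=2^i$, where $i=\lceil\log_2(1/\delta)\rceil$. There is only one environment, so $\sum_yq(y)\le3$.

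The coding theorem states that a nonnegative lower semicomputable function $f$ with $\sum_yf(y)\le1$ satisfies $K(y)\le-\log_2f(y)+K(f)+O(1)$ (Li and Vitányi, 2008). Let $\nu_y$ be the model that outputs $y$ with certainty and then stops. Applying the coding theorem to $q/3$ gives a constant $c_1>0$ with
$$w(\nu_y)\ge c_1\,2^{-K(\mu)}\,i^{-2}\,q(y). \tag{9}$$
Note also that any model with posterior weight at least $\alpha$ is in the top set.

By (1), with probability at least $1-\delta$, the demonstrated history has $R\le u$ at all times. Assume this, and fix $k$ and a continuation to round $m$.

Suppose first that $R(x_{t-1})<2u$ for all $k<t\le m$. At each of these histories, $\mu$ has posterior weight
$$w(\mu)/R(x_{t-1})\ge\delta\,2^{-K(\mu)}/4\ge\alpha ,$$
provided $c''\le1/4$. So $\mu$ is in the top set, and the required inequality holds factor by factor.

Otherwise, Lemma 1(ii) gives $y$ with $x_k\prec y\preceq x_{m-1}$ and $q(y)\ge\xi(y)/(2L_m^2)$. By (9) and the bound $i^2\le4/\delta$, the posterior weight of $\nu_y$ at $y$ is
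$$\frac{w(\nu_y)}{\xi(y)}\ge\frac{c_1\,\delta\,2^{-K(\mu)}}{8L_m^2}\ge\alpha,$$
provided $c''\le c_1/8$. Thus $\nu_y$ is in the top set at $y$, and $\nu_\alpha(a\mid y)=0$ for every action $a$. The left side of the required inequality is then zero. ∎
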